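# Generalized semi-inner products, Rademacher type and graphs of large girth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We allow a constant in the Cauchy–Schwarz inequality that defines a generalized semi-inner product, and ask when a real Banach space has such a product that is uniformly continuous on the unit sphere. These spaces are characterized by an inequality for vector-valued flows, and they have nontrivial Rademacher type. Our main result is that the converse fails as strongly as type and cotype permit: for every $q>2$ there is a separable reflexive space of type 2 and cotype $q$ with no such product. The proof embeds truncated metrics of graphs of bounded degree and large girth into spaces of type 2. It follows that expanders of bounded degree whose girths tend to infinity embed coarsely into a space of type 2. As an application, we obtain a Banach space of functions with the Rademacher complexity rate of a Hilbert space, in which no rule that approximately fits a single sample is uniformly continuous in the sampling functional.

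*Keywords:* Generalized semi-inner products; Duality mappings; Type and cotype; Girth; Expanders; Stability of regularized learning

## 1. Introduction

Let $V$ be a real Banach space with unit sphere $S_V$ and dual $V^*$. Let $\varphi$ be a gauge function, that is, an increasing homeomorphism of $[0,\infty)$, and put $\psi(t):=t/\varphi(t)$ and $\psi(0):=0$. We call $[\cdot,\cdot]:V\times V\to\mathbb R$ a *relaxed generalized semi-inner product* (relaxed g.s.i.p.) if there is a constant $K$ such that for all $x,y\in V$

1. $[\cdot,y]$ is linear;
2. $\varphi([x,x])=\|x\|$;
3. $|[x,y]|\le K\varphi([x,x])\psi([y,y])$.

When $K=1$ these are the consistent and compatible g.s.i.p. of H. Zhang and J. Zhang [25]. If also $\varphi(t)=\sqrt t$, they are the semi-inner products of Lumer [16].

Semi-inner products serve to carry Hilbert space arguments over to Banach spaces. In regularized learning [24,25], they convert sampling functionals into functions. The conversion is stable when the product is *uniformly continuous*, by which we mean that $y\mapsto[\cdot,y]$ is uniformly continuous from $S_V$ to $V^*$.

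For $K=1$ the situation is understood. By [25], the product is a rescaled duality mapping whatever the gauge. It is therefore uniformly continuous exactly when the norm is uniformly smooth (see Giles [10]), and this can be arranged by renorming exactly when $V$ is superreflexive [8]. For $K>1$ there is much more freedom, because the product need not be the derivative of any function. For example, the partition of unity argument behind Palais' pseudo-gradients [20] gives a continuous relaxed g.s.i.p. on every Banach space.

Uniform continuity is still a restriction. We shall see that it implies nontrivial Rademacher type, and that Lipschitz continuity implies type 2. A related result of Borchard and Wachsmuth [5] says that a Lipschitz strongly monotone map $V\to V^*$ exists only when $V$ is isomorphic to a Hilbert space. Since the type of the space of sampling functionals also controls the sampling error in learning, it is natural to ask whether type suffices for a uniformly continuous relaxed g.s.i.p. The nonreflexive spaces of type 2 of James [12] and of Pisier and Xu [23] show that type does not imply superreflexivity. By [18], they also fail to have nontrivial Markov type. Failure of superreflexivity, however, only rules out $K=1$.

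The purpose of this paper is to answer the question. We prove the following for every $q>2$.

**(a)** There is a separable reflexive space $V$ of type 2 and cotype $q$ on which no map $J:S_V\to V^*$ satisfying $J(x)(x)\ge1$ for all $x\in S_V$ is uniformly continuous. Hence $V$ has no uniformly continuous relaxed g.s.i.p., for any gauge, constant or equivalent norm.

**(b)** For every $D\ge3$, the space can be chosen, together with a constant $C$, to have the following further property. If $R\ge1$ is an integer and $G$ is a finite connected graph of maximum degree at most $D$ and girth at least $C^R$, then $G$ with the metric $\min\{d_G,R\}$ embeds into $V$ with distortion at most $C$.

The value $q=2$ is impossible in (a), by Kwapień's theorem [13].

Statement (b) implies that expanders of bounded degree with girths tending to infinity embed coarsely into a space of type 2. Expanders do not embed coarsely into spaces whose unit ball embeds uniformly into a Hilbert space [19], or into uniformly curved spaces [22]. Lafforgue [14] constructed particular expanders that embed coarsely into no space of nontrivial type; see also [17]. These works leave the question whether every expander has this last property. To our knowledge, (b) gives the first negative answer. Certain graphs of large girth were known to embed coarsely into a Hilbert space [3], but they are not expanders.

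In Section 2 we show that the only obstruction to uniform continuity comes from flows whose divergence is large and varies slowly. In Section 3 we define a norm on a graph of large girth and estimate its type and cotype. The norm is modelled on James' tree space [11] and on the spaces of Pisier and Xu [23], whose multiscale approach we adapt. It also uses the fact, familiar from [2], that small subsets of such a graph lie in forests. In Section 4 we prove (a) and (b). The last section treats regularized learning.

## 2. Uniformly continuous generalized semi-inner products

Throughout, $\varepsilon_1,\varepsilon_2,\dots$ are independent random signs. A space has *type $p$* if $(\mathbb E\|\sum\varepsilon_ix_i\|^2)^{1/2}\le C(\sum\|x_i\|^p)^{1/p}$ for some $C$ and all finite families. It has *cotype $q$* if $(\sum\|x_i\|^q)^{1/q}\le C(\mathbb E\|\sum\varepsilon_ix_i\|^2)^{1/2}$. We use the Khintchine–Kahane inequality and two theorems of Pisier (see [21] and [7, Chapter 13]):

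- If a space has no type $p>1$, then for every $n$ it contains unit vectors $x_1,\dots,x_n$ with $\|\sum\pm x_i\|\ge n/2$ for all choices of signs.
- If a space has some type $p>1$ and has cotype $q$, then its dual has type $q/(q-1)$. Consequently all its quotients have cotype $q$.

Call a bounded map $J:S_V\to V^*$ with $J(x)(x)=1$ for all $x$ a *quasi-duality mapping*. Every relaxed g.s.i.p. gives one, namely $J(y):=[\cdot,y]/\varphi^{-1}(1)$. Conversely, a quasi-duality mapping gives the relaxed g.s.i.p.
$$[x,y]:=\frac{\varphi^{-1}(\|y\|)}{\|y\|}\,J\Big(\frac y{\|y\|}\Big)(x),\qquad [x,0]:=0 .$$
So the existence of a uniformly continuous relaxed g.s.i.p. does not depend on the gauge. It is also unaffected by renorming, since one can use $x\mapsto J(x/\|x\|)/\|x\|$ on the new unit sphere.

A $V$-valued *flow* on a graph is a function $y$ on ordered pairs of adjacent vertices such that $y(u,v)=-y(v,u)$. Its divergence is $\operatorname{div}y(v):=\sum_{u\sim v}y(v,u)$. On a finite graph, any functionals $\phi_v\in V^*$ satisfy
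$$\sum_v\phi_v(\operatorname{div}y(v))=\sum_{\{u,v\}}(\phi_v-\phi_u)(y(v,u)),\tag{2.1}$$
where the right-hand sum is over the edges.

**Theorem 2.1.** *Let $\omega:[0,2]\to[0,\infty)$ be nondecreasing. The following are equivalent.*

(i) *$V$ has a quasi-duality mapping with $\|J(x)-J(x')\|\le\omega(\|x-x'\|)$ for all $x,x'\in S_V$.*

(ii) *Whenever a flow on a finite graph satisfies $\operatorname{div}y(v)=c_vx_v$ with $c_v\in\mathbb R$ and $x_v\in S_V$,*
$$\sum_vc_v\le\sum_{\{u,v\}}\omega(\|x_u-x_v\|)\,\|y(u,v)\|.\tag{2.2}$$

**Proof.** That (i) implies (ii) follows from (2.1) with $\phi_v=J(x_v)$.

Assume (ii). Let $\mathcal F$ be the space of finitely supported flows on the complete graph with vertex set $S_V$. The right-hand side of (2.2) is a seminorm on $\mathcal F$. Let $\mathcal M$ be the space of finitely supported functions $S_V\to V$, and let $\mathcal D$ be its subspace of functions of the form $x\mapsto c_xx$. On $\mathcal D$ define $\Lambda:=\sum_xc_x$.

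By (ii), $\Lambda\circ\operatorname{div}$ is dominated by the seminorm on $\operatorname{div}^{-1}(\mathcal D)$. The Hahn–Banach theorem gives a dominated extension $\ell$ to $\mathcal F$. Since $\ell$ vanishes on flows of divergence zero, it defines a functional on $\operatorname{div}\mathcal F$, which agrees with $\Lambda$ on $\mathcal D\cap\operatorname{div}\mathcal F$. Hence $\Lambda$ extends linearly to $\mathcal M$ in such a way that $\Lambda\circ\operatorname{div}=\ell$.

Put $J(x)(z):=\Lambda(z1_{\{x\}})$. Then $J(x)(x)=1$. Flows on a single edge give
$$|J(x)(z)-J(x')(z)|\le\omega(\|x-x'\|)\|z\|.$$
Taking $x'=z\in S_V$ shows that $\|J(x)\|\le1+\omega(2)$. □

**Proposition 2.2.** *If $V$ has a uniformly continuous quasi-duality mapping, then it has some type $p>1$. If the mapping is Hölder continuous with exponent $\alpha\in(0,1]$, then $V$ has type $1+\alpha$.*

**Proof.** Let $X:=\sum_{i\le n}\varepsilon_ix_i$, and let $X^i$ be obtained by reversing the $i$th sign. Every map $\tilde J:V\to V^*$ satisfies
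$$\mathbb E\,\tilde J(X)(X)=\frac12\sum_i\mathbb E\,\varepsilon_i\big(\tilde J(X)-\tilde J(X^i)\big)(x_i).\tag{2.3}$$

Suppose that $V$ has no type $p>1$. Choose unit vectors $x_i$ such that $\|X\|\ge n/2$ always, and take $\tilde J(x):=J(x/\|x\|)$. The normalizations of $X$ and $X^i$ are within $8/n$ of each other. By (2.3), the modulus of continuity of $J$ at $8/n$ is at least $1$. As $n$ is arbitrary, $J$ is not uniformly continuous.

In the Hölder case, $\tilde J(x):=\|x\|^\alpha J(x/\|x\|)$, with $\tilde J(0):=0$, is $\alpha$-Hölder on all of $V$. Then (2.3) gives $\mathbb E\|X\|^{1+\alpha}\le C\sum\|x_i\|^{1+\alpha}$. □

By Theorem 2.1, we should look for bounded flows on finite cubic graphs whose divergence has norm at least one and is almost constant along edges. On the infinite cubic tree there is even a bounded scalar flow with divergence identically one; this is a form of nonamenability [4]. On a finite graph the divergences sum to zero, so they must change direction over long distances. The norm of the next section lets them do so arbitrarily slowly.

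## 3. A norm on graphs of large girth

Fix an integer $D\ge3$ and a number $\eta\in(0,1/4]$, and put $\theta:=1/2-\eta$. From now on, **$C$ denotes constants that depend only on $D$ and $\eta$**.

For an integer $R\ge1$ let
$$M:=D^{R+1},\qquad m:=\lceil M^{2/\eta}\rceil .$$
A pair $(G,R)$ is *admissible* if $G$ is a finite connected simple graph with at least one edge, maximum degree at most $D$, and no cycle of length at most $mM^2$. Fix such a pair, and let $d$ be the graph distance.

We identify a set of vertices with the subgraph that it induces. Every set of at most $mM^2$ vertices is then a forest. In particular, the closed ball $B(w)$ of radius $R$ about $w$ is a tree, since it has at most $M$ vertices. For $v\in B(w)\setminus\{w\}$, let $v_w$ be the neighbour of $v$ on the geodesic to $w$.

Let $H$ be a finite-dimensional Hilbert space, and let $U$ be an operator on $H$ with $\|U\|\le1$ and $U^R=0$. A *source* is an $H$-valued function $\sigma$ on ordered pairs of adjacent vertices. No symmetry is assumed. Write
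$$|\sigma|(v):=\Big(\sum_{u\sim v}\|\sigma(v,u)\|^2\Big)^{1/2},\qquad\|\sigma\|_s:=\Big(\sum_v|\sigma|(v)^s\Big)^{1/s}.$$

A *probe* is a pair $\pi=(w,P)$, where $P$ is a component of a forest obtained from $B(w)$ by deleting at most $D$ edges. The set $P$ need not contain $w$. Put
$$I_\pi\sigma:=\sum_{v\in P\setminus\{w\}}U^{d(v,w)-1}\sigma(v,v_w).$$
Probes are called *disjoint* if their sets $P$ are pairwise disjoint. For $k\ge0$ let
$$\kappa_k(\sigma):=\max_\Pi\Big(2^{-k}\sum_{\pi\in\Pi}\|I_\pi\sigma\|^2\Big)^{1/2},$$
where $\Pi$ runs over the families of at most $2^k$ disjoint probes. Finally, define
$$N(\sigma)^2:=\sum_{k\ge0}2^{2\theta k}\kappa_k(\sigma)^2,\qquad\|\sigma\|_Y^2:=N(\sigma)^2+\|\sigma\|_2^2 .$$
The space of sources with this norm is denoted by $Y=Y(G,R,U)$.

Our aim is to bound the type and cotype constants of $Y$ independently of $G$, $R$, $H$ and $U$. The large values of a source lie in a forest, where we can use a multiscale decomposition. The term $\|\sigma\|_2$ will absorb the remaining values.

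**Lemma 3.1.** *Define $r>2$ by $1/r=1/2-\eta/2$. Every source satisfies $N(\sigma)\le CM\|\sigma\|_r$. A source with a single nonzero value $h$ satisfies $\|\sigma\|_Y\le C\|h\|$.*

**Proof.** We have $\|I_\pi\sigma\|\le M(\sum_{v\in P}|\sigma|(v)^r)^{1/r}$. The inequality between power means then gives $\kappa_k(\sigma)\le2^{-k/r}M\|\sigma\|_r$. The first assertion follows because $\theta<1/r$.

If $\sigma$ has a single nonzero value, at most one probe in a disjoint family detects it. So $\kappa_k(\sigma)\le2^{-k/2}\|h\|$, and the second assertion follows because $\theta<1/2$. □

We need two standard facts about trees. The second is the splitting used for top trees [1]. In a finite forest $\Sigma$, a *cell* is a nonempty connected set $Q$ that is either a single vertex or has at most two boundary edges. A boundary edge is an edge of $\Sigma$ with exactly one endpoint in $Q$.

**Lemma 3.2.** *Let $\Sigma$ be a finite forest of maximum degree at most $D$.*

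(i) *If a family of subtrees has no $l$ pairwise disjoint members, then some set of fewer than $l$ vertices meets every member.*

(ii) *Let $\mu$ be a nonnegative weight on the vertices. Every cell $Q$ with more than one vertex can be partitioned into at most $2D+2$ smaller cells, each of which is a single vertex or has weight at most $\mu(Q)/2$.*

**Proof.** (i) Root each component. Choose a member of the family whose top vertex is deepest. Every member that meets it contains that vertex. Select the vertex, discard the members containing it, and repeat. The members chosen in this process are pairwise disjoint.

(ii) Take a centroid $c$ of $Q$, so that each component of $Q\setminus\{c\}$ has weight at most $\mu(Q)/2$. If $Q$ has at most one boundary edge, these components and $\{c\}$ form the partition.

Otherwise, let $a,b\in Q$ be the inner endpoints of the two boundary edges, and let $c'$ be the median of $a,b,c$. Use $\{c\}$, $\{c'\}$ and the components of $Q\setminus\{c,c'\}$. Each component of $Q\setminus\{c'\}$ contains at most one of $a,b,c$, counted with multiplicity. If it does not contain $c$, its boundary consists of one edge to $c'$ and at most one old boundary edge. If it contains $c$, then each piece left after removing $c$ has one edge to $c$, at most one edge to $c'$, and no old boundary edge. □

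Now fix a set $A$ of at most $m$ vertices of $G$. A source is *carried by $A$* if $|\sigma|$ vanishes outside $A$. Let $\Sigma$ be the set of vertices within distance $2R$ of $A$. It has at most $mM^2$ vertices, so it is a forest.

Call a probe $(w,P)$ *active* if $P$ meets $A$. Other probes vanish on sources carried by $A$. For an active probe we have $B(w)\subseteq\Sigma$, so $B(w)$ is also the ball of radius $R$ for the distance $d_\Sigma$ of the forest.

Given a weight $\mu$ on $\Sigma$, start with the components of $\Sigma$ and apply Lemma 3.2(ii) repeatedly, until only single vertices remain. We call the resulting family of cells the *hierarchy* of $\mu$. A cell that gets split is the *parent* of its pieces. If one parent is strictly contained in another, its weight is at most half as large.

An *exit* is a pair $\xi=(Q,u')$, where $Q$ is a cell of the hierarchy and $u'\in\Sigma\setminus Q$ is adjacent to $Q$. Such a cell is not a component of $\Sigma$, so it has a parent, which we also call the parent of $\xi$. Each parent accounts for at most $D(2D+2)$ exits. Put
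$$I_\xi\sigma:=\sum_{v\in Q}U^{d_\Sigma(v,u')-1}\sigma(v,v'),$$
where $v'$ follows $v$ on the path in $\Sigma$ from $v$ to $u'$.

**Lemma 3.3.** *For sources carried by $A$, the following hold.*

(i) *For each exit $\xi=(Q,u')$, either $I_\xi=0$, or $I_\xi=I_\pi$ for an active probe $\pi=(u',P)$ with $P\subseteq Q$.*

(ii) *To each active probe $\pi$ one can assign a set $\Gamma(\pi)\subseteq\Sigma$ of at most $D+1$ vertices, independent of $\mu$, and a set $\mathcal E(\pi)$ of exits, such that*
$$\|I_\pi\sigma\|\le\sum_{\xi\in\mathcal E(\pi)}\|I_\xi\sigma\|.\tag{3.1}$$
*The parent of every exit in $\mathcal E(\pi)$ meets $\Gamma(\pi)$, and disjoint probes have disjoint sets $\mathcal E(\pi)$.*

**Proof.** (i) If no vertex of $A\cap Q$ is within $d_\Sigma$-distance $R$ of $u'$, then $I_\xi=0$ because $U^R=0$. Otherwise $B(u')\subseteq\Sigma$. The set $P:=Q\cap B(u')$ is connected, being an intersection of subtrees of a forest. It is a component of what remains of $B(u')$ after the boundary edges of $Q$ are deleted, and there are at most $D$ such edges. Vertices of $Q\setminus P$ contribute nothing to $I_\xi$, again because $U^R=0$.

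(ii) Let $\pi=(w,P)$, and fix a set $Z$ of at most $D$ deleted edges that defines it. Let $\Gamma(\pi)$ consist of $w$ and one endpoint of each edge of $Z$. Mark a cell of the hierarchy if it contains $w$ or both endpoints of an edge of $Z$.

Every vertex other than $w$ in the component of $\Sigma$ containing $w$ lies in a unique maximal unmarked cell. The parent of that cell is marked, so it meets $\Gamma(\pi)$.

Let $Q$ be one of these maximal unmarked cells, and suppose that it meets $P$. The set $Q\cap B(w)$ is connected and contains no edge of $Z$, so it lies in $P$. All paths in $\Sigma$ from $Q$ to $w$ leave $Q$ through the same edge $(u,u')$. Here $u$ is the vertex of $Q$ nearest to $w$, and therefore $u\in P$. Let $\mathcal E(\pi)$ be the set of exits $(Q,u')$ obtained in this way.

These cells are disjoint and cover $P\setminus\{w\}$. For $v\in Q$ we have $d_\Sigma(v,w)=d_\Sigma(v,u')+d_\Sigma(u',w)$, and this number exceeds $R$ when $v\notin P$. Hence
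$$I_\pi\sigma=\sum_{\xi=(Q,u')\in\mathcal E(\pi)}U^{d_\Sigma(u',w)}I_\xi\sigma ,$$
which gives (3.1). Finally, the exit $(Q,u')$ determines the vertex $u\in P$, so two disjoint probes cannot share an exit. □

We regard an $n$-tuple $\tau=(\tau_1,\dots,\tau_n)$ of sources as one source with values in the Hilbert space $H^n$, on which $U$ acts coordinatewise. All the preceding definitions and lemmas apply to it. Write $\tau^\varepsilon:=\sum_i\varepsilon_i\tau_i$.

**Proposition 3.4.** *If $\tau$ is carried by $A$, then $\mathbb E\,N(\tau^\varepsilon)^2\le CN(\tau)^2$.*

**Proof.** Write $\kappa_j:=\kappa_j(\tau)$ for $j\ge0$, and $\kappa_j:=\kappa_0$ for $j<0$.

Let $j\ge0$. There cannot be $2^j$ disjoint probes with $\|I_\pi\tau\|>\kappa_j$. By Lemma 3.2(i), some set $F_j\subseteq\Sigma$ with $|F_j|\le2^j$ meets the set $P$ of every such probe. We take $F_j=\Sigma$ when $2^j\ge|\Sigma|$.

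Fix $k\ge0$, and put
$$\lambda_j:=2^{-j-\eta|j-k|}\quad(j\in\mathbb Z),\qquad\mu:=\sum_{j\ge0}\lambda_j1_{F_j}.$$
The weight $\mu$ is positive on $\Sigma$, and $\mu(\Sigma)\le C$. Form its hierarchy, and let $\mathcal E_j$ be the set of exits whose parent has weight in $[\lambda_{j+1},\lambda_j)$. These sets partition the exits.

Since $\lambda_j<4\lambda_{j+1}$, each vertex lies in at most two parents with weight in this interval. Consequently
$$|\mathcal E_j|\le C/\lambda_j,\qquad|\mathcal E_j\cap\mathcal E(\pi)|\le C\quad\text{for every active probe }\pi.\tag{3.2}$$
Moreover,
$$\|I_\xi\tau\|\le\kappa_j,\qquad\xi\in\mathcal E_j.\tag{3.3}$$
Indeed, for $j\ge0$ the cell of $\xi$ has weight less than $\lambda_j$, so it misses $F_j$, and Lemma 3.3(i) applies. For $j<0$, use the same lemma and the definition of $\kappa_0$.

Let $s_j:=2$ for $j\le k$, and $s_j:=10$ for $j>k$. For a family of at most $2^k$ disjoint active probes, apply (3.1), the triangle inequality in $\ell_2$, and the inequality between power means. By (3.2) and the disjointness of the sets $\mathcal E(\pi)$, we obtain
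$$\kappa_k(\tau^\varepsilon)\le C\sum_{j\in\mathbb Z}\Big(2^{-k}\sum_{\xi\in\mathcal E_j}\|I_\xi\tau^\varepsilon\|^{s_j}\Big)^{1/s_j}.$$
The hierarchy does not depend on the signs. By the Khintchine–Kahane inequality in $H$, we have $\mathbb E\|I_\xi\tau^\varepsilon\|^{s_j}\le C\|I_\xi\tau\|^{s_j}$. Together with (3.2) and (3.3), this yields
$$\big(\mathbb E\,\kappa_k(\tau^\varepsilon)^2\big)^{1/2}\le C\sum_{j\le k}2^{-(1-\eta)(k-j)/2}\kappa_j+C\sum_{j>k}2^{(1+\eta)(j-k)/10}\kappa_j .$$
Now $(1-\eta)/2-\theta=\eta/2$ and $\theta-(1+\eta)/10\ge1/8\ge\eta/2$. Therefore
$$2^{\theta k}\big(\mathbb E\,\kappa_k(\tau^\varepsilon)^2\big)^{1/2}\le C\sum_{j\in\mathbb Z}2^{-\eta|j-k|/2}\,2^{\theta j}\kappa_j .$$
Young's convolution inequality finishes the proof, since $\sum_{j\in\mathbb Z}2^{2\theta j}\kappa_j^2\le CN(\tau)^2$. □

**Proposition 3.5.** *If $\tau=(\tau_1,\dots,\tau_n)$ is carried by $A$, then $\sum_iN(\tau_i)^2\le Cn^{2\eta}N(\tau)^2$.*

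**Proof.** Fix $k\ge0$. For each $i$, choose a family $\Pi_i$ of at most $2^k$ disjoint active probes that attains $\kappa_k(\tau_i)$. Put
$$\mu:=\sum_i\sum_{\pi\in\Pi_i}1_{\Gamma(\pi)},\qquad W:=(D+1)n2^k .$$
Then $\mu(\Sigma)\le W$. Form the hierarchy of $\mu$, and let $\mathcal E_j$ now be the set of exits whose parent has weight in $(2^{-j-1}W,2^{-j}W]$.

Parents with weight in this interval are pairwise disjoint, and there are at most $2^{j+1}$ of them. So $\mathcal E_j$ can be divided into at most $C$ groups, each consisting of at most $2^j$ exits with disjoint cells. By Lemma 3.3(i),
$$\sum_{\xi\in\mathcal E_j}\|I_\xi\tau\|^2\le C2^j\kappa_j(\tau)^2.\tag{3.4}$$

Let $\pi\in\Pi_i$. The parent of each exit in $\mathcal E(\pi)$ meets $\Gamma(\pi)$, so its weight is at least $1$. For the same reason, $|\mathcal E_j\cap\mathcal E(\pi)|\le C$. Lemma 3.3(ii) therefore gives
$$2^{k/2}\kappa_k(\tau_i)\le C\sum_{0\le j\le\log_2W}\Big(\sum_{\xi\in\mathcal E_j}\|I_\xi\tau_i\|^2\Big)^{1/2}.$$
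Take the $\ell_2$-norm over $i$ and use (3.4). The result is
$$2^{\theta k}\Big(\sum_i\kappa_k(\tau_i)^2\Big)^{1/2}\le C\sum_{0\le j\le k+\log_2((D+1)n)}2^{\eta(j-k)}\,2^{\theta j}\kappa_j(\tau).$$
The sum of $2^{\eta l}$ over the integers $l\le\log_2((D+1)n)$ is at most $Cn^\eta$. Young's inequality again finishes the proof. □

We now remove the restriction on the support.

**Theorem 3.6.** *Let $(G,R)$ be admissible, $\|U\|\le1$ and $U^R=0$. For all $\tau_1,\dots,\tau_n\in Y(G,R,U)$,*
$$\frac1{Cn^{2\eta}}\sum_i\|\tau_i\|_Y^2\le\mathbb E\Big\|\sum_i\varepsilon_i\tau_i\Big\|_Y^2\le C\sum_i\|\tau_i\|_Y^2.\tag{3.5}$$

**Proof.** Let $\tau:=(\tau_1,\dots,\tau_n)$. For every probe,
$$\|I_\pi\tau\|^2=\sum_i\|I_\pi\tau_i\|^2=\mathbb E\|I_\pi\tau^\varepsilon\|^2 ,$$
and the same identities hold for $\|\cdot\|_2^2$. Hence $\|\tau\|_Y^2$ is at most $\sum_i\|\tau_i\|_Y^2$, and it is also at most $\mathbb E\|\tau^\varepsilon\|_Y^2$. It thus suffices to prove that
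$$\mathbb E\,N(\tau^\varepsilon)^2\le C\|\tau\|_Y^2,\qquad\sum_iN(\tau_i)^2\le Cn^{2\eta}\|\tau\|_Y^2.\tag{3.6}$$

Let $A$ consist of $m$ vertices at which $|\tau|$ is largest, or of all vertices if there are fewer than $m$. Write $\tau=\alpha+\beta$, where $\alpha(v,u)=\tau(v,u)$ for $v\in A$ and $\alpha(v,u)=0$ otherwise. Then $|\beta|\le m^{-1/2}\|\tau\|_2$ everywhere, so
$$M\|\beta\|_r\le Mm^{-\eta/2}\|\tau\|_2\le\|\tau\|_2 .\tag{3.7}$$
By Lemma 3.1, $N(\beta)\le C\|\tau\|_2$, and hence $N(\alpha)\le C\|\tau\|_Y$. Propositions 3.4 and 3.5 now bound the contributions of $\alpha$ to (3.6).

For $\beta$, Lemma 3.1 and the Khintchine–Kahane inequality at each vertex give
$$\big(\mathbb E\,N(\beta^\varepsilon)^2\big)^{1/2}\le CM\big(\mathbb E\|\beta^\varepsilon\|_r^r\big)^{1/r}\le CM\|\beta\|_r .$$
Lemma 3.1 and Hölder's inequality give
$$\Big(\sum_iN(\beta_i)^2\Big)^{1/2}\le CMn^{\eta/2}\Big(\sum_i\|\beta_i\|_r^r\Big)^{1/r}\le CMn^{\eta/2}\|\beta\|_r .$$
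In view of (3.7), this proves (3.6). □

## 4. A space of type 2 without uniformly continuous semi-inner products

Fix $q>2$ and $D\ge3$, and choose $\eta\in(0,1/4]$ so small that $q\theta>1$.

Let $(G,R)$ be admissible. Take $H=\mathbb R^R$ with the shift $U(a_1,\dots,a_R):=(0,a_1,\dots,a_{R-1})$. Let $h$ be the unit vector in the direction of $(1,2,\dots,R)$. Before normalization, the $i$th coordinate of $h-U^lh$ is $\min\{i,l\}$, which is at least $i\min\{l/R,1\}$. Since also $\sum_{i\le R}i^2\ge R^3/3$, we have
$$\|h-Uh\|\le\frac{\sqrt3}R,\qquad\|h-U^lh\|\ge\min\{l/R,1\}\quad(l\ge0).\tag{4.1}$$

For $t\in\{0,\frac12,1\}$ put $Y_t:=Y(G,R,tU)$. Define a map $T_t$ from $Y_t$ to the $H$-valued functions on the vertices by
$$(T_t\sigma)(w):=\sum_{v\in B(w)\setminus\{w\}}(tU)^{d(v,w)-1}\sigma(v,v_w),$$
where the zeroth power is always the identity. This is the value of the probe $(w,B(w))$, so $\|(T_t\sigma)(w)\|\le\|\sigma\|_{Y_t}$.

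For adjacent $u,v$ and $a\in H$, let $z^t_{uv}(a)$ be the image under $T_t$ of the source whose only nonzero value is $\sigma(u,v)=a$. Explicitly,
$$z^t_{uv}(a)(w)=\begin{cases}(tU)^{d(v,w)}a,&d(v,w)<d(u,w),\\0,&\text{otherwise.}\end{cases}$$
In particular $z^0_{uv}(a)=a1_{\{v\}}$, so $T_0$ is onto.

Let $V_{G,R}$ be the space of all $H$-valued functions on the vertices, with the norm
$$\|f\|:=\inf\Big\{\sum_t\|\sigma^t\|_{Y_t}:\ f=\sum_tT_t\sigma^t\Big\}.$$
By the preceding remarks and Lemma 3.1,
$$\|f\|\ge\max_w\|f(w)\|,\qquad\|z^t_{uv}(a)\|\le C\|a\|.\tag{4.2}$$

Finally, let $V$ be the $\ell_2$-sum of the spaces $V_{G,R}$ over all admissible pairs, taken up to isomorphism.

**Proposition 4.1.** *The space $V$ is separable and reflexive, and has type 2 and cotype $q$.*

**Proof.** The first two properties hold because $V$ is a countable $\ell_2$-sum of finite-dimensional spaces.

Let $\mathcal Y$ be the $\ell_2$-sum of all the spaces $Y_t$ used in the construction. Summing (3.5) over the coordinates shows that it holds in $\mathcal Y$. So $\mathcal Y$ has type 2.

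Let $x_1,\dots,x_n\in\mathcal Y$ have nonincreasing norms, and put $E:=(\mathbb E\|\sum\varepsilon_ix_i\|^2)^{1/2}$. Omitting terms does not increase this average. Applying (3.5) to the first $l$ vectors therefore gives $\|x_l\|\le Cl^{-\theta}E$. Since $q\theta>1$, the space $\mathcal Y$ has cotype $q$.

The space $V$ is isomorphic to a quotient of $\mathcal Y$. It inherits type 2, and it inherits cotype $q$ by the second theorem of Pisier quoted in Section 2. □

**Theorem 4.2.** *For every admissible pair $(G,R)$ there is a map $\Phi_R:G\to V_{G,R}\subseteq V$ such that*
$$\min\{d(u,v),R\}\le\|\Phi_R(u)-\Phi_R(v)\|\le C\min\{d(u,v),R\}$$
*for all vertices $u,v$.*

**Proof.** Put $\rho_v(w):=U^{d(v,w)}h$. Evaluating at each vertex, and using that balls of radius $R$ are trees and that $U^R=0$, we find
$$\rho_v=h1_{\{v\}}+\sum_{u\sim v}z^1_{vu}(Uh),\tag{4.3}$$
and, for adjacent $u,v$,
$$\rho_v-\rho_u=z^1_{uv}(h-Uh)-z^1_{vu}(h-Uh).$$
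By (4.1) and (4.2),
$$\|\rho_v\|\le C,\qquad\|\rho_v-\rho_u\|\le C/R\quad(u\sim v).\tag{4.4}$$
For arbitrary $u,v$, evaluation at $v$ gives
$$\|\rho_v-\rho_u\|\ge\|h-U^{d(u,v)}h\|\ge\min\{d(u,v)/R,1\}.$$
Take $\Phi_R(v):=R\rho_v$. □

Since $mM^2<C^R$ for a suitable $C$, this proves statement (b).

**Corollary 4.3.** *Let $(G_n)$ be finite connected graphs of maximum degree at most $D$ whose girths tend to infinity. Then $(G_n)$ embeds coarsely into $V$. That is, there are $C$-Lipschitz maps $\Psi_n:G_n\to V$ such that $\|\Psi_n(u)-\Psi_n(v)\|\to\infty$ as $d(u,v)\to\infty$, uniformly in $n$.*

**Proof.** Let $\Psi_n:=\sum_j2^{-j}\Phi_{4^j}$, where the sum is over those $j\in\{1,\dots,n\}$ for which $(G_n,4^j)$ is admissible. The terms lie in different summands of $V$, and $\Psi_n$ is $C$-Lipschitz.

For a fixed $j$, the $j$th term is present for all but finitely many $n$. Let $\Delta_j$ bound the diameters of the exceptional graphs. If $d(u,v)>\max\{\Delta_j,4^j\}$ in some $G_n$, then the $j$th term is present, and $\|\Psi_n(u)-\Psi_n(v)\|\ge2^j$. □

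The corollary applies to the Ramanujan expanders of Lubotzky, Phillips and Sarnak [15], which have fixed degree and girths tending to infinity.

We can now prove the main result.

**Theorem 4.4.** *For every $q>2$ there are a separable reflexive real Banach space $V$ of type 2 and cotype $q$, and a number $c>0$, with the following property. If $J:S_V\to V^*$ is any map such that $J(x)(x)\ge1$ for all $x\in S_V$, then for every $\delta>0$ there are $x,x'\in S_V$ with*
$$\|x-x'\|<\delta\qquad\text{and}\qquad\|J(x)-J(x')\|\ge c .$$
*In particular, no space isomorphic to $V$ has a uniformly continuous relaxed g.s.i.p.*

**Proof.** We use the space of Proposition 4.1. Let $R\ge1$. Finite connected cubic graphs of arbitrarily large girth exist [9], so we may choose a cubic graph $G$ for which $(G,R)$ is admissible.

For $t\in\{\frac12,1\}$ define a flow with values in $V_{G,R}$ by
$$y^t(v,u):=z^t_{uv}(h)-z^t_{vu}(h).$$
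The function $\operatorname{div}y^t(v)$ takes the value $3h$ at $v$. At a vertex $w$ with $l:=d(v,w)\ge1$, it takes the value $2(tU)^lh-(tU)^{l-1}h$. Indeed, for $l\le R$ one neighbour of $v$ is nearer to $w$ and the other two are farther, while for $l>R$ all terms vanish. Thus
$$\operatorname{div}y^t(v)=3h1_{\{v\}}+\sum_{u\sim v}z^t_{vu}(2tUh-h).$$

Put $y:=y^1-\frac23y^{1/2}$ and $x_v:=\operatorname{div}y(v)$. By (4.2), $\|y(v,u)\|\le C_0$ for a constant $C_0$ that does not depend on $G$ or $R$. Comparison with (4.3) gives
$$x_v=\rho_v+\sum_{u\sim v}\Big(z^1_{vu}(Uh-h)-\tfrac23z^{1/2}_{vu}(Uh-h)\Big).$$
In particular $x_v(v)=h$, so $\|x_v\|\ge1$. By (4.1), (4.2) and (4.4), $\|x_u-x_v\|\le C/R$ for adjacent $u,v$. The unit vectors $\hat x_v:=x_v/\|x_v\|$ therefore satisfy
$$\|\hat x_u-\hat x_v\|\le C/R\qquad(u\sim v).\tag{4.5}$$

Let $G$ have $n$ vertices, and hence $3n/2$ edges. By (2.1),
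$$n\le\sum_vJ(\hat x_v)(x_v)\le C_0\sum_{\{u,v\}}\|J(\hat x_u)-J(\hat x_v)\| .$$
So some edge satisfies $\|J(\hat x_u)-J(\hat x_v)\|\ge c:=2/(3C_0)$. Since $R$ is arbitrary, (4.5) proves the first assertion. The second follows from the correspondence described in Section 2. □

The conclusion carries over to complex scalars, the setting of [25]. A uniformly continuous relaxed g.s.i.p. on the complexification of $V$ would give one on $V$, by restricting and taking real parts.

Theorem 4.4 also shows that $V$ is not superreflexive. Corollary 4.3 therefore says nothing about embeddings of expanders into uniformly convex spaces.

## 5. Applications to regularized learning

Let $V$ and $c$ be as in Theorem 4.4, and take $\mathcal B:=V^*$ as the hypothesis space. Its sampling functionals form the space $\mathcal B^*=V$. We regard $\mathcal B$ as a space of functions on the unit ball of $V$, with $f(\nu):=\nu(f)$. It is then a separable reflexive Banach space of functions with bounded point evaluations.

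Because $V$ has type 2, any inputs $\nu_1,\dots,\nu_n$ of norm at most one satisfy
$$\mathbb E\sup_{\|f\|\le1}\frac1n\sum_i\varepsilon_i\nu_i(f)=\frac1n\mathbb E\Big\|\sum_i\varepsilon_i\nu_i\Big\|\le\frac C{\sqrt n}.$$
This is the same rate as for the unit ball of a reproducing kernel Hilbert space with a bounded kernel. The two settings differ sharply, however, with respect to stability.

Consider first the scheme of [25] with one sample, the label $1$, and an arbitrary regularizer $\Omega$:
$$\min_{f\in\mathcal B}\ |\nu(f)-1|^2+\lambda\Omega(f).\tag{5.1}$$

**Corollary 5.1.** *Let $\nu\mapsto f_\nu\in\mathcal B$ be any rule such that $|\nu(f_\nu)-1|\le1/2$ for all $\nu\in S_V$. Then there are arbitrarily close $\nu,\nu'\in S_V$ with $\|f_\nu-f_{\nu'}\|\ge c/2$. This applies in particular to every choice of minimizers of (5.1) that achieves this accuracy.*

**Proof.** Apply Theorem 4.4 to $J(\nu):=2f_\nu$. □

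We next consider the replacement of one sample among many, as in the uniform stability of Bousquet and Elisseeff [6]. Let the samples be $(\nu_i,b_i)$, $1\le i\le n$, with $\|\nu_i\|\le1$ and $b_i=\pm1$. On the unit ball of $\mathcal B$, the empirical hinge risk is
$$\frac1n\sum_i\big(1-b_i\nu_i(f)\big)_+=1-\bar\nu(f),\qquad\bar\nu:=\frac1n\sum_ib_i\nu_i .$$
Suppose that a scheme minimizes this risk plus a fixed regularizer over the unit ball, with a fixed way of breaking ties. Its output then has the form $\mathcal A(\bar\nu)$. The regularizer may depend on $n$, and need not be convex or a function of the norm.

**Theorem 5.2.** *Let $n\ge1$, and let $\mathcal A$ map the unit ball of $V$ into the unit ball of $\mathcal B$. Suppose that, for every sample of size $n$, the empirical hinge risk of $\mathcal A(\bar\nu)$ is within $1/4$ of its minimum over the unit ball. Then there are two samples of size $n$, differing in one entry, whose outputs have hinge losses that differ by at least $c/4$ at some test point.*

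**Proof.** The assumption says that $\bar\nu(\mathcal A(\bar\nu))\ge\|\bar\nu\|-1/4$ on the unit ball of $V$. Hence $J(x):=4\mathcal A(x/2)$ satisfies $J(x)(x)\ge1$ on $S_V$. Theorem 4.4 gives $x,x'\in S_V$ with
$$\|x-x'\|<1/n\qquad\text{and}\qquad\|\mathcal A(x/2)-\mathcal A(x'/2)\|\ge c/4.$$

Let the first sample consist of $n$ copies of $(x/2,1)$. Form the second by replacing one input with $x/2+n(x'-x)/2$, which has norm at most one. The two means are $x/2$ and $x'/2$. As the test point, take a unit vector of $V$ that norms $\mathcal A(x/2)-\mathcal A(x'/2)$, with the label $1$. □

For comparison, in a Hilbert space the regularizer $\|f\|^2/4$ achieves the same accuracy, and replacing one sample changes its output by at most $4/n$. In $\mathcal B$, the lower bound $c/4$ holds for every $n$.
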